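\documentclass[a4paper,12pt]{article}
\usepackage[totalwidth=500pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ODP}{\mathrm{ODP}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\al}[2]{\langle #1 \mid #2\rangle}

\title{A size hierarchy for bounded-depth Frege}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give contradictory CNFs of size $O(n^8)$ that have Res$(k)$ refutations of size $n^{k+O(1)}$, but require size $n^{k/10}$ in Frege of every constant depth. Here $n$ is large and $k$ is odd, with $9\le k\le(\log n)^{1/3}$. The exponent does not depend on the depth. We deduce that, for all reals $1\le c<c'$, some family of CNFs of size $N$ has constant-depth Frege refutations of size $O(N^{c'})$, but none of size $O(N^c)$ at any constant depth.
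\end{abstract}

\section{Introduction}

\emph{Parameterized proof complexity} \cite{DMS} asks when a refutation of size $n^{O(k)}$ can be replaced by one of size $f(k)n^{O(1)}$, that is, when a proof system is \emph{fpt-bounded}. In the original setting, $k$ bounds the weight of an assignment, and this is expressed by about $n^{k+1}$ additional clauses. Beyersdorff, Galesi, Lauria and Razborov \cite{BGLR} proved lower bounds $n^{\Omega(k)}$ in that setting for bounded-depth Frege, by showing that a short refutation must use many of the additional clauses. It is harder to obtain such a bound when there are only $n^{O(1)}$ clauses in all, since the exponent must then come from the reasoning.

Dantchev and Martin \cite{DM} proposed a test case of this second kind. Their principle $\mathrm{PHP}_{k+1,n,k}$ sends $k+1$ pigeons to $k$ holes by way of $n$ intermediate places. For a closely related relativised Pigeonhole principle, Atserias, Lauria and Nordstr\"om \cite{ALN}, building on \cite{AMO}, proved the bound $n^{\Theta(k)}$ in Resolution, Polynomial Calculus and Sherali--Adams. These principles become easy once the two maps can be composed. Indeed, it is noted in \cite{DM} that conjunctions of size two already give fpt-bounded refutations of $\mathrm{PHP}_{k+1,n,k}$. More recently, de Rezende, Engstr\"om, Ghannane and Risse \cite{REGR} have proved lower bounds for clique formulae in Frege systems, provided that the refutation is tree-like and its lines are of bounded size.

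For dag-like Frege of any one fixed depth, polynomial lower bounds can be had by padding. Exponential bounds are known for the Pigeonhole principle \cite{KPW,PBI}, following Ajtai \cite{Ajtai}, and for Tseitin contradictions \cite{UF,HastadGrid}. However, these formulae have short Frege refutations, and therefore have depth-$d$ refutations of size $2^{n^{O(1/d)}}$ \cite{FPS}. If they are padded so as to have polynomial-size refutations at one depth, then they have linear-size refutations at a greater constant depth. This leaves open the possibility that \emph{every} polynomial-size bounded-depth refutation can be made, say, quadratic by a constant increase in depth. The corresponding question for $\AC$ circuits was settled by Rossman \cite{Rossman}, whose lower bound for $k$-clique has an exponent independent of the depth; the resulting hierarchy was sharpened by Amano \cite{Amano}. To our knowledge, no analogue was known for proofs.

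We provide one. The \emph{Odd dependency principle} $\ODP_{n,k}$ asserts that a matrix over $\F$, of which $k$ rows sum to zero, can be brought by column operations and rearrangements of rows to a matrix with the all-ones vector in its column span. This is contradictory for odd $k$. For large $n$ and odd $k$ with $9\le k\le(\log n)^{1/3}$, the principle has size $O(n^8)$ and we prove the following.
\begin{itemize}
\item Every Frege refutation of $\ODP_{n,k}$ of depth at most $\log n/(200\log\log n)$ has size greater than $n^{k/10}$ (Theorem~\ref{thm:lower}).
\item $\ODP_{n,k}$ has a refutation of size $n^{k+O(1)}$ in Kraj\'{\i}\v{c}ek's system Res$(k)$ of Resolution with bounded conjunction (Proposition~\ref{prop:upper}).
\end{itemize}
Thus bounded-depth Frege is not fpt-bounded on this family, even if the depth may be an arbitrary function of $k$. A strict hierarchy of polynomial sizes follows (Theorem~\ref{thm:hier}). As in $\mathrm{PHP}_{k+1,n,k}$, our parameter belongs to the principle and is not a bound on weight. We make no claim about $\textsc{W}[2]$.

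The lower bound has three ingredients. First, as in \cite{AMO,ALN}, a random restriction hides a small contradiction at random positions. Ours is a Tseitin contradiction, placed on a set of dependent rows that we call a \emph{key}. (Sparse dependencies serve as secret keys in \cite{ABW}; for their circuit complexity see \cite{Lin}.) Secondly, we adapt Rossman's argument to show that no subformula of a short refutation depends on much of a key. That argument needs to erase planted rows without being noticed. This is impossible when the axioms certify that the rows are present, as a small formula can check all the axioms. The third ingredient overcomes this difficulty. We plant \emph{two} keys and certify only one, in such a way that the identity of the certified key is a parity of many bits. The idea is that of Feige and Shamir \cite{FS}, who showed that witness indistinguishability with two independent witnesses gives witness hiding. The only external result used in the lower bound is a switching lemma for uniform random restrictions.

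Section~\ref{sec:prelim} fixes the proof systems and derives two facts about circuits. Section~\ref{sec:odp} contains the lower and upper bounds, and Section~\ref{sec:hier} the hierarchy. We finish with some open questions.

\section{Preliminaries}
\label{sec:prelim}

Formulae are built from variables by $\neg$ and binary $\vee$. A \emph{circuit} is a DAG of such gates, and its inputs also count as gates. The \emph{depth} of a formula or circuit is the greatest number of maximal runs of $\vee$ along a path. We use the Frege system with axiom $\neg\varphi\vee\varphi$ and rules
\[
\frac{\varphi}{\psi\vee\varphi}\qquad
\frac{\varphi\vee\varphi}{\varphi}\qquad
\frac{\varphi\vee(\psi\vee\chi)}{(\varphi\vee\psi)\vee\chi}\qquad
\frac{\varphi\vee\psi\quad\neg\varphi\vee\chi}{\psi\vee\chi},
\]
the last being \emph{cut}. A \emph{refutation} of a CNF is a dag-like derivation, from its clauses, of some formula and its negation. Its \emph{size} is the number of symbols, and its depth is the greatest depth of a line. Other standard formulations change size polynomially and depth by a constant factor.

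The system Res$(j)$ \cite{Krajicek} operates on $j$-DNFs by weakening, $\wedge$-introduction, $\wedge$-elimination and cut, with axioms $x\vee\neg x$. As in \cite{DM}, we read a refutation backwards as a branching program. Prover holds a \emph{record}, which is a $j$-CNF and is initially empty. He may query a variable, split a disjunction of the record, and weaken or forget its clauses. He stops when the record falsifies an axiom. There is an absolute constant $d_0$ such that depth-$d_0$ Frege polynomially simulates Res$(j)$, uniformly in $j$.

Until the end of Section~\ref{sec:odp}, $n$ is sufficiently large and $k$ is odd with $9\le k\le(\log n)^{1/3}$. Logarithms are binary and asymptotics are uniform in $k$. Note that $2^{O(k^2)}=n^{o(1)}$.

A \emph{$\sigma$-random restriction} independently leaves each variable free with probability $\sigma$, and otherwise gives it a uniform value. We need the following form of the switching lemma.

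\begin{theorem*}[H\aa stad \cite{HastadCor}, Rossman \cite{RossmanCrit}; see also \cite{HMS}]
There is a constant $c_0$ with the following property. Let $f$ be computed by an unbounded fan-in AND/OR circuit of size $s\ge2$ and depth $D$. The probability that $f$, under a $\sigma$-random restriction, has decision tree depth at least $t$ is at most $(\sigma(c_0\log s)^D)^t$.
\end{theorem*}

Call a Boolean function \emph{shallow} if it is computed, from literals and constants, by a circuit with at most $n^k$ gates and depth at most $\log n/(40\log\log n)$. Merging runs of $\vee$ and pushing down negations gives an AND/OR circuit of no greater depth and of size at most $2n^k$, for which $(c_0\log s)^D\le n^{1/20}$. Fix $\sigma:=n^{-1/10}$ and take $t:=20k$. We obtain:
\begin{quote}
$(*)$ Under a $\sigma$-random restriction, a shallow function depends on at most $2^{20k}$ variables, except with probability $n^{-k}$.
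\end{quote}

\begin{lemma}
\label{lem:parity}
A shallow function of $n-1$ uniform bits has correlation $o(1)$ with their parity.
\end{lemma}
\begin{proof}
By $(*)$, with probability $1-o(1)$ a $\sigma$-random restriction leaves free some variable on which the restricted function does not depend. The restricted function then has correlation zero with parity.
\end{proof}

Call a random function $f:\F^\Omega\to\{0,1\}$ \emph{stationary} if, for each $\eta\in\F^\Omega$, the distributions of $f$ and of $\xi\mapsto f(\xi+\eta)$ are within total variation distance $2^{-n}$.

\begin{lemma}
\label{lem:hide}
Let a set $\Omega$ of variables be partitioned into at most $k^2$ groups, each of size at least $n/(3k)$. Take at most $2^{k^2}$ random shallow functions on $\Omega$, each stationary, with any joint distribution. Independently choose one variable uniformly from each group, and set all others to $0$. With probability at least $1-n^{-k/9}$, fewer than $k/8$ of the chosen variables influence any of the resulting functions.
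\end{lemma}
\begin{proof}
Put each variable in a set $\Lambda$ independently with probability $\sigma$. Choose the variable of each group uniformly among those in $\Lambda$, or in the whole group if there are none. By symmetry, the choices have the required distribution.

Let $f$ be one of the functions and let $\eta$ be uniform. Setting the variables outside $\Lambda$ to $0$ in $f(\xi+\eta)$ amounts, up to negating variables, to a $\sigma$-random restriction of $f$. By $(*)$ and stationarity, setting them to $0$ in $f$ itself leaves a function of at most $2^{20k}$ variables, except with probability $n^{-k}+2^{-n}$. By the Chernoff bound, every group has at least $\sigma n/(6k)$ members in $\Lambda$, except with probability $k^2e^{-\sigma n/(24k)}$. Over all the functions, these exceptions have total probability at most $n^{-k+o(1)}$.

Fix the functions and $\Lambda$, with no exception occurring. At most $2^{k^2+20k}$ variables of $\Lambda$ have any influence. The chosen variables are independent, and each is one of these with probability at most $n^{-9/10+o(1)}$. So at least $k/8$ of them are with probability at most $2^{k^2}n^{-(9/10-o(1))k/8}$. This suffices, since $9/80>1/9$.
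\end{proof}

\section{Separating $n^{O(k)}$ from $f(k)n^{O(1)}$}
\label{sec:odp}

Let $m:=n^3$. The \emph{Odd dependency principle} $\ODP_{n,k}$ consists of the following constraints over $\F$, each written as a CNF in its own variables. The indices range over $t,u,v\in[n]$ and $i,j\in[m]$.
\[
\begin{array}{cl}
(1)& M^0_{1,j}+\cdots+M^0_{k,j}=0\\[2pt]
(2)& Q^t_{u,j,0}=0,\qquad Q^t_{u,j,i}=Q^t_{u,j,i-1}+M^{t-1}_{u,i}G^t_{i,j}\\[2pt]
(3)& \bigvee_{v\in[n]}P^t_{u,v}\\[2pt]
(4)& P^t_{u,v}\rightarrow(M^t_{v,j}=Q^t_{u,j,m})\\[2pt]
(5)& C_{u,0}=0,\qquad C_{u,i}=C_{u,i-1}+M^n_{u,i}Z_i\\[2pt]
(6)& C_{u,m}=1
\end{array}
\]
These say that the first $k$ rows of the $n\times m$ matrix $M^0$ sum to zero, that every row of $M^{t-1}G^t$ is a row of $M^t$, and that $M^nZ$ is the all-ones vector. The variables $Q$ and $C$ are partial sums. The CNF has size $O(n^8)$.

\subsection{Lower bound: a strategy for Adversary over two cliques}
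\label{sec:force}

Let $K^1=(V_1,E_1)$ and $K^2=(V_2,E_2)$ be disjoint complete graphs on $k$ vertices each. Let $H$ be either of these cliques or their union. An assignment $y\in\F^{E(H)}$ \emph{satisfies} a vertex $a$ if $\sum_{e\ni a}y_e=1$. Write $Y(W)$ for the set of assignments that satisfy all vertices of $W$. As $k$ is odd, no assignment satisfies a whole clique. On the other hand, we have the following \emph{extension property}.
\begin{quote}
If $W\subseteq W'$ and $W'$ omits a vertex of each clique, then any assignment to the edges meeting $W$ that satisfies $W$ extends to a member of $Y(W')$.
\end{quote}
To see this, extend arbitrarily, and then correct each vertex of $W'\setminus W$ using its edge to the omitted vertex.

Put $w:=\lfloor(k-1)/4\rfloor$, so that $w\ge2$ and $4w<k$. A \emph{condition} $q=(W,\alpha)$ consists of a set $W$, with at most $2w$ vertices in each clique, and an assignment $\alpha$ to the edges meeting $W$ that satisfies $W$. It is \emph{small} if $W$ has at most $w$ vertices in each clique. We write $p\sim q$ if the assignments of $p$ and $q$ agree on common edges. If $p\sim q$ and both are small, their union $p\cup q$ is a condition.

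A \emph{local substitution} over $H$ gives each input $x$ of a circuit a value $x[y]$, for every $y\in\F^{E(H)}$, together with a set $S_x$ of at most two vertices. We require that $x[y]$ depend only on the edges meeting $S_x$. We now define the answers that Adversary may give when holding a condition $q=(W,\alpha)$. This is a form of the forcing used in \cite{Ajtai,KPW}.
\begin{itemize}
\item For an input $x$, $q$ \emph{allows} $x=b$ if $x[y]=b$ for some $y\in Y(W\cup S_x)$ extending $\alpha$.
\item $q$ allows $\neg g=b$ if it allows $g=1-b$.
\item For $g=g_1\vee g_2$, $q$ allows $g=1$ if it allows $g_1=1$ or allows $g_2=1$. It allows $g=0$ if some small $p\sim q$ does not allow $g=1$.
\end{itemize}
A gate is \emph{broken} if some condition allows it neither value. We regard a refutation as a circuit, with one gate for each distinct subformula.

\begin{lemma}
\label{lem:sound}
If every condition allows every clause of a CNF to be $1$, then every refutation of that CNF has a broken gate.
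\end{lemma}
\begin{proof}
Suppose no gate is broken. We use two properties.
\begin{enumerate}
\item[(a)] If $q'$ extends $q$ and allows $g=b$, then $q$ allows $g=b$.
\item[(b)] If $q$ allows $g=b$, then some small $p\sim q$ does not allow $g=1-b$.
\end{enumerate}
Property (a) is immediate by induction on $g$. We prove (b) by induction too. For an input $x$, take a witnessing $y$, and let $p$ be $S_x$ with the restriction of $y$ to the edges meeting $S_x$. Negation is trivial, and for a disjunction with $b=0$ the claim is the definition. Finally, let $g=g_1\vee g_2$ and suppose that $q$ allows $g_1=1$. Take a small $p\sim q$ that does not allow $g_1=0$. If $p$ allowed $g=0$, some small $p'\sim p$ would not allow $g_1=1$. By (a), $p\cup p'$ would then allow $g_1$ neither value.

Call a formula \emph{valid} if every condition allows it to be $1$. We show that all lines are valid. The clauses are valid by hypothesis, and $\neg\varphi\vee\varphi$ is valid because $\varphi$ is not broken. The rules other than cut plainly preserve validity. Suppose the conclusion $\psi\vee\chi$ of a cut on $\varphi$ is not valid. Some condition then allows it to be $0$, so by (b) some small $p$ allows neither $\psi=1$ nor $\chi=1$. Now $p$ allows some value of $\varphi$, so by (b) some small $p'\sim p$ does not allow the other value. By (a), $p\cup p'$ fails to allow one of the two premises to be $1$. Hence cut preserves validity.

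By (b), a formula and its negation cannot both be valid. This is a contradiction.
\end{proof}

We shall want to deal with one clique at a time. For this we write the definition of ``allows'' as a circuit. Given a circuit $\Gamma$, sets $S_x$ and $\kappa\in\{1,2\}$, define a circuit $\Gamma^\kappa$ as follows. Its inputs are the pairs $(x,y)$ with $y\in\F^{E_\kappa}$. For each gate $g$ of $\Gamma$, bit $b$ and condition $q=(W,\alpha)$ over $K^\kappa$, it has a gate $\al{g=b}{q}$:
\[
\begin{array}{ll}
\al{x=1}{q}:=\bigvee_y(x,y), & \al{x=0}{q}:=\bigvee_y\neg(x,y),\\[3pt]
\al{\neg g=b}{q}:=\al{g=1-b}{q},\\[3pt]
\al{g=1}{q}:=\al{g_1=1}{q}\vee\al{g_2=1}{q},\quad &
\al{g=0}{q}:=\bigvee_p\neg\al{g=1}{p}.
\end{array}
\]
In the first line, $y$ ranges over the members of $Y(W\cup(S_x\cap V_\kappa))$ extending $\alpha$. In the last, $g=g_1\vee g_2$ and $p$ ranges over the small conditions with $p\sim q$. Both ranges are non-empty. If $\Gamma$ has $s$ gates and depth $d$, then $\Gamma^\kappa$ has at most $s2^{O(k^2)}$ gates and depth at most $2d+1$.

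A local substitution for $\Gamma$ over $K^1\cup K^2$ induces one for $\Gamma^2$ over $K^1$: the input $(x,y^2)$ receives the function $y^1\mapsto x[y^1,y^2]$ and the set $S_x\cap V_1$. Likewise it induces one for $\Gamma^1$ over $K^2$.

\begin{lemma}
\label{lem:two}
If neither $\Gamma^2$ over $K^1$ nor $\Gamma^1$ over $K^2$ has a broken gate, then $\Gamma$ has no broken gate over $K^1\cup K^2$.
\end{lemma}
\begin{proof}
A condition over the union is a pair $(q_1,q_2)$. We claim that
\[
(q_1,q_2)\text{ allows }g=b\quad\Longleftrightarrow\quad q_1\text{ allows }\al{g=b}{q_2}=1 .
\]
This is an induction on $g$, in which every case is immediate except that of a disjunction with $b=0$. There the right side says that $q_1$ allows $\al{g=1}{p_2}=0$ for some small $p_2\sim q_2$. That gate is a disjunction, so this means that some small $p_1\sim q_1$ does not allow it to be $1$. By the case $b=1$, it is equivalent that $(p_1,p_2)$ does not allow $g=1$, which gives the left side. The claim holds symmetrically for $\Gamma^1$.

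Inputs are never broken, by the extension property, and $\neg g$ is broken only if $g$ is. So let $g$ be a disjunction, and suppose $(q_1,q_2)$ does not allow $g=1$. Then $q_1$ does not allow $\al{g=1}{q_2}=1$, so it allows this gate to be $0$. Hence there is a small $p_1\sim q_1$ such that $(p_1,q_2)$ does not allow $g=1$. The same argument in $\Gamma^1$ gives a small $p_2\sim q_2$ such that $(p_1,p_2)$ does not allow $g=1$. Thus $(q_1,q_2)$ allows $g=0$.
\end{proof}

\subsection{Lower bound: random restrictions of $\ODP_{n,k}$}
\label{sec:restr}

For each vertex $a\in V_1\cup V_2$ fix a \emph{group} $B_a\subseteq[n]$ of $\lfloor n/(2k)\rfloor$ row indices. The groups are disjoint, and those of $V_1$ precede those of $V_2$. For each edge $e\in E_1\cup E_2$ fix $n$ \emph{windows}, which are intervals of $4n$ column indices. All windows are disjoint and avoid column $m$. We define a random local substitution over $K^1\cup K^2$ in five steps.

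\begin{enumerate}
\item Choose $z\in\F^m$ uniformly subject to $z_m=1$. For each window $I$, choose a uniform non-zero $h_I\in\F^m$ supported on $I$. These vectors are linearly independent. Define affine spaces, one called $L_0$ and one for each vertex $a$, by
\[
\begin{array}{l}
L_0:=\{r: r\cdot z=1,\text{ and } r\cdot h_I=0\text{ for all }I\},\\[2pt]
L_a:=\{r: r\cdot z=0,\text{ and } r\cdot h_I=1\text{ iff $I$ is a window of an edge at $a$}\}.
\end{array}
\]

\item Choose independent uniform $r_u\in L_0$ for $u\in[n]$. For each clique, independently choose vectors $\rho_a\in L_a$, one for each of its vertices, uniformly subject to their sum being zero. Each edge has two ends, so a sum of members of $k-1$ of these spaces lies in the remaining one. Hence any $k-1$ of the $\rho_a$ of a clique are independent and uniform in their spaces.

\item Choose a uniform $u_a\in B_a$ for each vertex $a$, and a uniform window $I_e$ of each edge $e$. These are the \emph{positions} of the two cliques. Let $X$ be the matrix with $\rho_a$ in row $u_a$, and $r_u$ in every other row $u$. The sets $T_\kappa:=\{u_a:a\in V_\kappa\}$ are its \emph{keys}.

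\item Choose uniform permutations $\pi_2,\ldots,\pi_n$ of $[n]$ and uniform invertible matrices $G^2,\ldots,G^n$. Choose $\gamma\in\{1,2\}$ uniformly, and call $T_\gamma$ \emph{certified}. Let $G^1$ be the identity, and let $\pi_1$ be the lexicographically first permutation for which $\pi_n\circ\cdots\circ\pi_1$ maps $[k]$ onto $T_\gamma$. Put $M^n:=X$, and define $M^{n-1},\ldots,M^0$ by requiring that row $u$ of $M^{t-1}G^t$ be row $\pi_t(u)$ of $M^t$. Let $P^t$ be the graph of $\pi_t$, and define the $Q$ variables by (2). All these variables are constants, with $S_x:=\emptyset$.

\item Put $z(y):=z+\sum_ey_eh_{I_e}$, and set
\[
Z_i[y]:=z(y)_i,\qquad C_{u,i}[y]:=\sum_{j\le i}X_{u,j}z(y)_j .
\]
For $x=Z_i$ or $x=C_{u,i}$, put a fixed end of $e$ in $S_x$ if $i\in I_e$. For $x=C_{u_a,i}$, put $a$ in $S_x$ as well.
\end{enumerate}
Any variable of a refutation that does not occur in $\ODP_{n,k}$ is set to $0$.

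This substitution is local. Indeed, if $i\notin I_e$, then the coefficient of $y_e$ in $C_{u,i}[y]$ is either $0$ or the product of row $u$ with $h_{I_e}$. The latter vanishes unless $u=u_a$ for an end $a$ of $e$.

Constraints (1)--(5) hold for every $y$. Constraint (6) always holds outside the keys, and it holds at $u_a$ exactly when $y$ satisfies $a$. For any one clause, the union $S$ of the sets $S_x$ of its variables has at most three vertices, and the clause is true throughout $Y(S)$. Since $2w+3<k$, any condition $(W,\alpha)$ extends to a member of $Y(W\cup S)$. So \emph{the hypothesis of Lemma~\ref{lem:sound} always holds}.

We record one estimate for later use.
\begin{quote}
$(**)$ Given $z$ and the $h_I$, take at most $2n$ independent vectors, each uniform in $L_0$ or in some $L_a$. Except with probability $2^{-n}$, their restrictions to each window are linearly independent.
\end{quote}
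The restriction of such a vector to a window is uniform in an affine hyperplane, because column $m$ absorbs the constraint involving $z$. So it lies in the span of its predecessors with probability at most $2^{2n}/2^{4n-1}$. A union bound over the vectors and windows gives $(**)$.

Now suppose that $\Gamma$ is a refutation of $\ODP_{n,k}$ with at most $n^{k/10}$ gates and depth $d\le\log n/(200\log\log n)$. Put $\Psi:=\Gamma^2$. This circuit has at most $n^{k/10+o(1)}$ gates and depth at most $2d+1$. It depends on our random choices only through the positions of $K^2$. Let $\mathcal B$ be the event that $\Psi$ has a broken gate over $K^1$. In the next two subsections we prove that $\Pr[\mathcal B]=o(1)$.

\subsection{Lower bound: the uncertified key}

We begin with the case in which $T_1$ is not certified. Throughout this subsection we condition on $\gamma=2$, on the positions of $K^2$, and on all the $\pi_t$ and $G^t$. Since $\pi_1$ is determined by $T_2$ and $\pi_2,\ldots,\pi_n$, the remaining choices keep their original distribution. From now on $y$ ranges over $\F^{E_1}$, and the sum in $z(y)$ is over $E_1$.

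Any $n\times m$ matrix $X'$ and vector $z'$ determine values for the inputs $(x,y^2)$ of $\Psi$. Namely, we compute the variables of Step 4 from $M^n:=X'$, using the fixed $\pi_t$ and $G^t$. We compute those of Step 5 from $X'$ and the vector $z'+\sum_{e\in E_2}y^2_eh_{I_e}$. Write $g(X',z')$ for the resulting value of a gate $g$. Note that each input depends on at most one row of $X'$.

A \emph{state} is a pair $(A,y)$ with $A\subseteq V_1$ and $y\in Y(A)$. Let $X(A)$ be obtained from $X$ by replacing $\rho_a$ with $r_{u_a}$ for each $a\in V_1\setminus A$, and abbreviate
\[
g(A,y):=g(X(A),z(y)).
\]
For a gate $g$ and a proper subset $U\subset V_1$, we define two sets.
\begin{itemize}
\item $R(g,U)$ is the set of $a\in U$ such that $g(A,y)\neq g(A\setminus\{a\},y)$ for some state with $A\subseteq U$.
\item $J(g,U)$ is the set of edges $e\in E_1$, not meeting $U$, such that flipping $y_e$ changes $g(A,y)$ for some state with $A\subseteq U$.
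\end{itemize}

\begin{lemma}
\label{lem:rows}
$\Pr[\,|R(g,U)|\ge k/8\,]\le n^{-k/9}$.
\end{lemma}
\begin{proof}
Condition also on all the $I_e$. For each $a\in U$ and $u\in B_a$, choose an independent uniform $r'_u\in L_a$, and let $\rho_a:=r'_{u_a}$. Since $U$ is a proper subset, this gives the $\rho_a$ with $a\in U$ their correct distribution. The other rows of the first key play no part in $R(g,U)$.

Let $\Omega:=\bigcup_{a\in U}B_a$. For each $y$, let $\Omega_y$ be the union of the groups of those $a\in U$ that $y$ satisfies. Given $\xi\in\F^\Omega$, form a matrix from $X(\emptyset)$ by putting $r'_u$ in place of $r_u$ whenever $u\in\Omega_y$ and $\xi_u=1$. Let $f_y(\xi)$ be the value of $g$ on this matrix and $z(y)$. The functions $f_y$ are shallow, and they are independent of the positions $u_a$ for $a\in V_1$. If $(A,y)$ is a state with $A\subseteq U$, then $g(A,y)$ is the value of $f_y$ at the indicator vector of $\{u_a:a\in A\}$. So the result follows from Lemma~\ref{lem:hide}, once we show that each $f_y$ is stationary.

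Fix $y$. The function $f_y$ is determined by the following \emph{data}: the vector $z(y)$, the $h_I$ for windows of $K^2$, and the rows $r_u$ ($u\in[n]$), $r'_u$ ($u\in\Omega_y$) and $\rho_a$ ($a\in V_2$). Translating $f_y$ by $\eta$ amounts to exchanging $r_u$ with $r'_u$ for those $u\in\Omega_y$ with $\eta_u=1$.

The data, together with the $h_I$ for windows of $K^1$, are uniformly distributed over all solutions of their defining constraints. This is because $z(y)$ is distributed like $z$, given the $h_I$, and the number of choices for the rows is always the same. Written in terms of $z(y)$, the constraints that involved $z$ become
\[
r_u\cdot z(y)=1,\qquad r'_u\cdot z(y)=1,\qquad \rho_a\cdot z(y)=0 .
\]
The second holds because $y$ satisfies the vertex whose group contains $u$. Thus all constraints on the data alone are invariant under the exchange. The probability of a value of the data that obeys them is proportional to the product, over the windows $I$ of $K^1$, of the number of non-zero $h_I$ having the prescribed products with the rows.

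Call the data \emph{generic} if its rows, with one $\rho_a$ omitted, are linearly independent on every window. The equation for the omitted row follows from the others. So for generic data the number of choices for each $h_I$ does not depend on the data. All generic values are therefore equally likely, and the exchange permutes them. By $(**)$, the data are generic except with probability $2^{-n}$. Hence $f_y$ is stationary.
\end{proof}

\begin{lemma}
\label{lem:windows}
$\Pr[\,|J(g,U)|\ge k/8\,]\le n^{-k/9}$.
\end{lemma}
\begin{proof}
Condition also on all the $u_a$, and on $I_e$ for the edges $e$ meeting $U$. Let $\Omega$ be the set of windows of the other edges of $K^1$, grouped by edge. For $A\subseteq U$, and $y$ vanishing on these other edges, put
\[
f_{A,y}(\xi):=g\Big(X(A),\ z(y)+\sum_{I\in\Omega}\xi_Ih_I\Big).
\]
There are at most $2^{k^2}$ of these functions. Every row of $X(A)$ is orthogonal to every $h_I$ with $I\in\Omega$. Hence each input of $\Psi$ depends on at most one $\xi_I$, and $f_{A,y}$ is shallow.

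Replacing $z$ by $z+\sum_{I\in\Omega}\eta_Ih_I$ preserves its distribution given the $h_I$. It also leaves unchanged $L_0$ and the $L_a$ with $a\in U\cup V_2$. So $f_{A,y}$ is stationary. If $e\in J(g,U)$, then $\xi_{I_e}$ influences some $f_{A,y}$ after the variables of all unchosen windows are set to $0$. Now apply Lemma~\ref{lem:hide}.
\end{proof}

The first half of the next proof follows Rossman's induction on gates of fan-in two \cite{Rossman}.

\begin{lemma}
\label{lem:uncert}
$\Pr[\mathcal B\mid\gamma=2]=o(1)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:rows} and~\ref{lem:windows}, all the sets $R(g,U)$ and $J(g,U)$ have size less than $k/8$, except with probability
\[
n^{k/10+o(1)}\cdot2^{k+1}\cdot n^{-k/9}=o(1).
\]
Assume that they do. We show that no gate of $\Psi$ is broken.

Say that $S\subseteq V_1$ \emph{supports} $g$ if, on states, $g(A,y)$ depends only on $A\cap S$ and on the edges meeting $S$. We construct a support $S(g)$ of size at most $w$ for each gate.

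Consider an input $(x,y^2)$. If $x$ belongs to Step 5, take $S_x\cap V_1$. Otherwise take $\{a\}$ if $x$ is computed from row $u_a$ of the matrix for some $a\in V_1$, and $\emptyset$ if not. In each case the input has the value $x[y,y^2]$ in any state $(A,y)$ for which $A$ contains its support. For a negation, put $S(\neg g):=S(g)$.

Now let $g=g_1\vee g_2$. The set $U:=S(g_1)\cup S(g_2)$ supports $g$ and is a proper subset of $V_1$. Put $R:=R(g,U)$ and $J:=J(g,R)$. Removing vertices one at a time shows that
\[
g(A,y)=g(A\cap U,y)=g(A\cap R,y).
\]
Flipping edges one at a time shows that the last value depends on $y$ only through $J$ and the edges meeting $R$. Each edge of $J$ meets $U$, because $U$ supports $g$. Let $S(g)$ consist of $R$ and one end in $U$ of each edge of $J$. This set supports $g$ and is contained in $U$. Its size is less than $k/4$, and hence at most $w$.

We claim that, for every gate $g$ and condition $q=(W,\alpha)$ over $K^1$,
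\begin{quote}
$q$ allows $g=b$ if and only if $g(A,y)=b$ for some state with $A\supseteq W\cup S(g)$ and $y$ extending $\alpha$.
\end{quote}
By the extension property, the right side is unaffected if we prescribe $A$ to be any particular proper subset of $V_1$ that contains $W\cup S(g)$. The claim holds for inputs by the observation above, and it passes through negations.

Let $g=g_1\vee g_2$. For $b=1$, prescribe $A:=W\cup S(g_1)\cup S(g_2)$, which has at most $4w<k$ elements, and apply induction. For $b=0$, suppose first that there is a state as described. Let $p$ be $S(g)$ with the restriction of $y$ to the edges meeting it. Then $p$ is small and $p\sim q$. By the case $b=1$, $p$ does not allow $g=1$, so $q$ allows $g=0$. Conversely, suppose a small $p=(W',\alpha')$ with $p\sim q$ does not allow $g=1$. The set $A:=W\cup W'\cup S(g)$ has at most $4w$ elements, so some $y\in Y(A)$ extends $\alpha\cup\alpha'$. By the case $b=1$ applied to $p$, we have $g(A,y)=0$. This proves the claim.

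For every $g$ and $q$ there is a state with $A=W\cup S(g)$ and $y$ extending $\alpha$. So no gate is broken.
\end{proof}

\subsection{Lower bound: the certified key}

When $T_1$ is certified, its rows are in plain view in $M^0$, and Lemma~\ref{lem:rows} fails. We use instead the fact that the event $\mathcal B$ is itself computed in small depth.

\begin{lemma}
\label{lem:cert}
$\big|\Pr[\mathcal B\wedge\gamma=1]-\Pr[\mathcal B\wedge\gamma=2]\big|=o(1)$.
\end{lemma}
\begin{proof}
By $(**)$, $X$ has rank $n-2$ except with probability $2^{-n}$. Fix an outcome of Steps 1--3 with this property. This fixes $\Psi$, all the sets $S_x$, and the functions of Step 5.

The left kernel of each $M^t$ is spanned by the indicator vectors of two disjoint $k$-sets. Call these the first and second keys of $M^t$, in the order of their least elements. For $M^n$ they are $T_1$ and $T_2$. For $2\le t\le n$, let $\beta_t:=0$ if $\pi_t$ maps the first key of $M^{t-1}$ to the first key of $M^t$, and $\beta_t:=1$ otherwise. Let $\gamma'\in\{1,2\}$ be the index of $\pi_1([k])$ among the keys of $M^1$. Then
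\[
\gamma\equiv\gamma'+\beta_2+\cdots+\beta_n\pmod 2 .
\]
Like $\gamma$, the index $\gamma'$ is uniform and independent of the pairs $(\pi_t,G^t)$ with $t\ge2$.

Condition on $M^1,\ldots,M^n$ and $\gamma'$. This determines $\pi_1$ and $M^0$. The pairs $(\pi_t,G^t)$ with $t\ge2$ are now independent, and each is uniform among the pairs that carry $M^{t-1}$ to $M^t$. Two $n\times m$ matrices differ by an invertible right factor exactly when they have the same left kernel. So a permutation occurs in such a pair exactly when it maps the two keys of $M^{t-1}$ onto those of $M^t$. The matrices that accompany it form a coset of the stabiliser of $M^{t-1}$, so their number is always the same. Half of these permutations have $\beta_t=1$. The bits $\beta_t$ are therefore independent and uniform.

We may thus draw in advance, for each $t\ge2$, one pair conditioned on $\beta_t=0$ and one conditioned on $\beta_t=1$, and let uniform bits $\beta_t$ select between them. Fix these pairs. Every value $x[y^1,y^2]$ is now a constant or a literal in a single $\beta_t$.

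Give these values to the inputs $((x,y^2),y^1)$ of the circuit $\Psi^1$. By construction, its gate $\al{g=b}{q}$ then evaluates to $1$ exactly when $q$ allows $g=b$. The indicator of $\mathcal B$ is therefore
\[
\bigvee_{g,q}\neg\big(\al{g=0}{q}\vee\al{g=1}{q}\big).
\]
This circuit has at most $n^{k/10+o(1)}$ gates and depth at most $4d+5$, so it computes a shallow function of $\beta_2,\ldots,\beta_n$. Since $\gamma$ is determined by the parity of these bits, Lemma~\ref{lem:parity} completes the proof.
\end{proof}

Lemmas~\ref{lem:uncert} and~\ref{lem:cert} give $\Pr[\mathcal B]=o(1)$. The same arguments, with the cliques exchanged, show that $\Gamma^1$ has a broken gate over $K^2$ with probability $o(1)$. So for some outcome neither circuit has a broken gate. By Lemma~\ref{lem:two}, $\Gamma$ then has none, which contradicts Lemma~\ref{lem:sound}. We have established the following.

\begin{theorem}
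\label{thm:lower}
Let $n$ be sufficiently large and let $k$ be odd with $9\le k\le(\log n)^{1/3}$. Every Frege refutation of $\ODP_{n,k}$ of depth at most $\log n/(200\log\log n)$ has more than $n^{k/10}$ distinct subformulae.
\end{theorem}

\subsection{Upper bound: a Res$(k)$ refutation of $\ODP_{n,k}$}

\begin{proposition}
\label{prop:upper}
For $n$ and $k$ as in Theorem~\ref{thm:lower}, $\ODP_{n,k}$ has a $\mathrm{Res}(k)$ refutation of size $n^{k+O(1)}$, where the implied constant is absolute.
\end{proposition}
\begin{proof}
We describe Prover's strategy. Suppose that a linear equation in at most $k$ variables follows from some clauses, of the record or of $\ODP_{n,k}$, that involve $O(k)$ variables in all. Prover can add its CNF to the record using $2^{O(k)}$ nodes, by querying all these variables. Each branch either contradicts one of the clauses and is closed, or satisfies the equation, whose clauses are then obtained by weakening. The open branches merge once the queries are forgotten. Call this a \emph{local step}.

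Write $M^t_u$ and $Q^t_u$ for the rows of variables $(M^t_{u,j})_{j\in[m]}$ and $(Q^t_{u,j,m})_{j\in[m]}$. For a list of $k$ such rows, with repetitions permitted, let $\mathrm{Zero}(\ldots)$ be the $k$-CNF stating that they sum to zero. Prover first obtains $\mathrm{Zero}(M^0_1,\ldots,M^0_k)$ from (1).

Suppose he holds $\mathrm{Zero}(M^{t-1}_{u_1},\ldots,M^{t-1}_{u_k})$. For each $j$, local steps using (2) give $\sum_{l}Q^t_{u_l,j,i}=0$ for $i=0,\ldots,m$ in turn. He keeps only $\mathrm{Zero}(Q^t_{u_1},\ldots,Q^t_{u_k})$. Then, for $l=1,\ldots,k$, he queries the variables $P^t_{u_l,v}$ until one is true; if none is, (3) is falsified. Local steps using (4) replace the $l$th row $Q^t_{u_l}$ of his list by $M^t_v$, and he forgets everything else.

Eventually he holds some $\mathrm{Zero}(M^n_{u_1},\ldots,M^n_{u_k})$. Local steps using (5) give $\sum_lC_{u_l,i}=0$ for $i=0,\ldots,m$. For $i=m$ this contradicts (6), since $k$ is odd.

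The strategy uses $O(kn^{k+1})$ records of the form $\mathrm{Zero}(\ldots)$. Each is followed by $2^{O(k)}n^{O(1)}$ nodes before the next is reached, and every record has size $2^{O(k)}n^{O(1)}$.
\end{proof}

\section{Separating size $N^c$ from size $N^{c'}$}
\label{sec:hier}

Two consequences of the bounds above are immediate. For the first we fix $k$, and for the second we take $k$ as large as is permitted.

\begin{corollary}
There are no functions $f,d$ and constant $c$ such that, for all odd $k$ and all large $n$, $\ODP_{n,k}$ has a Frege refutation of depth $d(k)$ and size $f(k)n^c$.
\end{corollary}

\begin{corollary}
There are CNFs of size $O(n^8)$ whose smallest depth-$d$ Frege refutations have size $2^{\Theta((\log n)^{4/3})}$, uniformly for all $d$ with $d_0\le d\le\log n/(200\log\log n)$.
\end{corollary}

Although our two exponents differ by a constant factor, the lower one is independent of the depth. This is enough to separate any two polynomial sizes.

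\begin{theorem}
\label{thm:hier}
Let $1\le c<c'$ be real. There is a polynomial-time constructible family of contradictory CNFs $\mathcal F_n$ that has Frege refutations of some constant depth and size $O(|\mathcal F_n|^{c'})$, but for no constant depth has refutations of size $O(|\mathcal F_n|^{c})$.
\end{theorem}
\begin{proof}
Fix an odd $k>80c'$. For $d\ge d_0$, let $s_d(n)$ be the least size of a refutation of $\ODP_{n,k}$ of depth at most $d$, and put
\[
\lambda_d:=\limsup_{n\to\infty}\frac{\log s_d(n)}{\log n},\qquad\lambda:=\inf_{d\ge d_0}\lambda_d .
\]
Each $\lambda_d$ is finite by Proposition~\ref{prop:upper}, and $\lambda\ge k/10>8c'$ by Theorem~\ref{thm:lower}. Choose a rational $\theta$ with $\lambda/c'<\theta<\lambda/c$. Since $\theta>8$, we may pad $\ODP_{n,k}$ with positive unit clauses in fresh variables to obtain a CNF $\mathcal F_n$ of size $\Theta(n^\theta)$. The padding does not shorten refutations, as we can substitute the axiom $C_{1,m}$ for each fresh variable.

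Some $d$ has $\lambda_d<\theta c'$, which gives the upper bound. Every $d\ge d_0$ has $\lambda_d\ge\lambda>\theta c$, which gives the lower bound at these depths and hence at all smaller ones.
\end{proof}

\section{Concluding remarks}

We have not tried to optimise the constant $1/10$. The proof of Theorem~\ref{thm:hier} does not identify the exponent $\lambda$, nor a depth at which it is nearly attained. It would be good to have a principle for which the upper and lower exponents agree asymptotically.

Our upper bound uses conjunctions of size $k$. Can it be replaced by one in Resolution of width $O(k)$, for a suitable principle? This would extend the theorem of \cite{ALN}, that narrow proofs may be maximally long, to all constant depths. The difficulty is that Lemma~\ref{lem:cert} needs any two instances with the same keys to be joined by a legal step. Matrices have this property, whereas random graphs with planted cliques do not.

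One may also ask how far the hierarchy extends above $2^{(\log n)^{4/3}}$. There is a natural limit: a lower bound $2^{n^\epsilon}$, with $\epsilon$ independent of the depth, would imply superpolynomial lower bounds for Frege itself \cite{FPS}.

Finally, \cite{DM} draws attention to the systems built by \emph{embedding}, in which a bound on weight is encoded with auxiliary variables. We do not obtain lower bounds for these. Our restrictions hide the keys among polynomially many random variables, while an assignment of weight $k$ carries only $O(k\log n)$ bits. We do not know whether Res$(2)$ with such an embedding is fpt-bounded.

\end{document}
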